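\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rk}{rk}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}

\title{\textbf{A Short Proof of the Polynomial Characterization of the
Discount Factor in Dynamic Discrete Choice Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the proof of a theorem of Hao, Kasahara, and Shimotsu:
in a stationary dynamic discrete choice model with $J$ states, linear
restrictions on payoffs identify the discount factor up to the roots of
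explicit polynomials of degree at most $J$. We keep the value function as an
unknown instead of eliminating it. The theorem then follows from a one-line
identity, with no block matrix to invert, and the same identity handles
inequality restrictions and payoffs that are not identified. We also count the
identified discount factors without determinants or rank conditions. Under any
linear equality restrictions, either the identified set or its complement in
$[0,1)$ has at most $J-1$ elements. The arguments carry over to dynamic games.
\end{abstract}

\section{Introduction}

Applied studies of dynamic discrete choice usually calibrate the discount
factor, since choice probabilities say nothing about it while payoffs are
unrestricted \citep{rust94,magnac02}. Economic theory does restrict payoffs,
and often linearly. \citet[henceforth HKS]{hks26} turn this observation into
an identification theorem, their Proposition 1. In a model with $J$ states and
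$K$ actions, linear restrictions that satisfy a rank condition make the
identified set of the discount factor $\beta$ equal to the set of common roots
of explicit polynomials of degree at most $J$, and each root determines the
payoffs. This paper gives a simpler proof of that theorem and of its four
companion propositions.

The proof in HKS, the only one we know of, begins by eliminating the value
function. The resulting system has the matrices $(\bs I-\beta\bs Q_k)^{-1}$
among its coefficients, where $\bs Q_k$ is the transition matrix of action
$k$. A partitioned inverse of order $JK$ is then computed, which undoes the
elimination. Both steps can be skipped, because payoffs are already an affine
function of the value function, with coefficients that are affine in $\beta$.

We obtain three results. First, we derive the theorem from the identity
\eqref{eq:key} below, which says that each identifying polynomial is a nonzero
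multiple of the amount by which a restriction fails. We reach the same
polynomials as HKS under the same hypotheses. Their proof is not long, and the
saving here is its one substantial computation, the partitioned inverse.

Second, we shorten the proofs of the companion results, where the saving is
larger. HKS show that the polynomials vanish at $\beta=1$ using two theorems on
the adjugate of a singular matrix and a case distinction by rank. We use one
cofactor expansion. When payoffs are not identified, HKS construct a correction
vector from a column partition, and prove by a separate calculation that the
polynomials are invariant to the normalization. We read both conclusions off
\eqref{eq:key}.

Third, we prove the bound of $J-1$ on the number of identified discount factors
without determinants. If $J$ discount factors are consistent with the data,
then weighted averages of the corresponding payoffs make all but at most $J-1$
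discount factors consistent with the data. This argument needs no rank
condition. The two main proofs, of Propositions \ref{prop:main} and
\ref{prop:size}, are independent of each other, and no proof in the paper
invokes a result of HKS.

\subsection{Related literature}

The model is that of the conditional choice probability literature
\citep{hotz93,am11}. \citet{ad20} show that an exclusion restriction on payoffs
reduces the identified set of $\beta$ to a discrete set. HKS attribute the
first bound by the number of states to \citet[Theorem 6]{adi20}.
\citet{liu26b} characterize the identified set in a different setting, where
choice probabilities vary over a finite window of dates.

The statements of Propositions \ref{prop:main}--\ref{prop:partial} are due to
HKS, and we retain several of their ingredients: the degree count for the
adjugate, the use of $\bs Q_k\bs 1=\bs 1$ at $\beta=1$, the fact that surplus
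restrictions lie in the row space of the selected ones, and the passage to
expected payoffs in games. Our starting equation \eqref{eq:model} also appears
in their paper, just before the elimination.

Indexing payoffs by the value function is standard in inverse reinforcement
learning. It goes back to the potential shaping of \citet{ng99}, and
\citet{cao21} use it to describe all rewards consistent with a logit policy.
\citet{yao24} test candidate discount factors by the solvability of a linear
system in rewards and values, and \citet{liu26a} use the same indexing in
games. The weights in Section \ref{sec:size} are those of barycentric
interpolation \citep{berrut04}; \citet{pradovera20} combines solutions of a
parametric linear problem in this way for model reduction. To our knowledge,
these weights have not been applied to the identified set of the discount
factor.

Section \ref{sec:single} treats single-agent models, Section \ref{sec:size}
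bounds the size of the identified set, Section \ref{sec:games} turns to games,
and Section \ref{sec:conclusion} concludes. Complete proofs are in the
Appendix.

\section{Single-Agent Models}\label{sec:single}

Bold letters denote vectors and matrices, $\bs 1_n$ is the vector of $n$ ones,
and $(\bs a,\bs b)$ is the column obtained by placing $\bs a$ above $\bs b$.
The adjugate $\adj(\bs M)$ of a square matrix is its transposed matrix of
cofactors, so $\adj(\bs M)\bs M=\det(\bs M)\bs I$.

\subsection{Model and definitions}

An infinitely lived agent with discount factor $\beta\in[0,1)$ observes a state
$x\in\{x^1,\ldots,x^J\}$ and picks an action $k\in\{1,\ldots,K\}$. She receives
$u_k(x)+\varepsilon_k$, and the next state is drawn from row $x$ of the
stochastic matrix $\bs Q_k$. The shocks are drawn afresh each period from a
known distribution that may depend on $x$ and has a density, full support, and
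a finite mean. Let $\bs u_k$ and $\bs V$ be the $J$-vectors of payoffs and ex
ante values, and let $\bs v_k=\bs u_k+\beta\bs Q_k\bs V$ be the choice-specific
values. By Lemma 1 of \citet{am11}, $\bs\psi_k\coloneqq\bs V-\bs v_k$ is
determined by the choice probabilities and the shock distribution. Like HKS, we
take $\bs Q_k$ and $\bs\psi_k$ as the data.

With $\bs U\coloneqq(\bs u_1,\ldots,\bs u_K)$ and
$\bs\Psi\coloneqq(\bs\psi_1,\ldots,\bs\psi_K)$, these relations read
\begin{equation}\label{eq:model}
\bs U+\bs\Psi=\bs Q(\beta)\bs V,\qquad
\bs Q(\beta)\coloneqq
\begin{bmatrix}\bs I-\beta\bs Q_1\\ \vdots\\ \bs I-\beta\bs Q_K\end{bmatrix}.
\end{equation}
We say that $\bs U$ \emph{rationalizes the data at} $\beta$ if \eqref{eq:model}
holds for some $\bs V\in\mathbb R^J$.\footnote{In that case the vectors
$\bs v_k=\bs V-\bs\psi_k$ differ from the values that generated the data by a
term common to all actions. They therefore give the same choice probabilities
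and satisfy the Bellman equation
$V(x)=E[\max_k\{v_k(x)+\varepsilon_k\}\mid x]$.}

For $\beta\in[0,1)$ each $\bs I-\beta\bs Q_k$ is invertible, since
$\beta\bs Q_k$ is a contraction in the maximum norm. HKS state their hypotheses
through the $J(K-1)\times JK$ matrix $\bs P(\beta)$ that sends
$\bs y=(\bs y_1,\ldots,\bs y_K)$ to the differences
\[
(\bs I-\beta\bs Q_k)^{-1}\bs y_k-(\bs I-\beta\bs Q_K)^{-1}\bs y_K,
\qquad k=1,\ldots,K-1.
\]
These all vanish exactly when the $K$ vectors
$(\bs I-\beta\bs Q_k)^{-1}\bs y_k$ have a common value $\bs V$. Thus
\begin{equation}\label{eq:kernel}
\bs P(\beta)\bs y=\bs 0
\quad\Longleftrightarrow\quad
\bs y=\bs Q(\beta)\bs V\text{ for some }\bs V .
\end{equation}
In particular, their model restriction $\bs P(\beta)\bs U=-\bs P(\beta)\bs\Psi$
says that $\bs U$ rationalizes the data at $\beta$. We never compute with the
entries of $\bs P(\beta)$.

\begin{assumption}\label{as:linear}
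Payoffs obey $r$ known linear equations, $\bs R\bs U=\bs c$.
\end{assumption}

The \emph{identified set} $\cB$ consists of the $\beta\in[0,1)$ at which some
$\bs U$ with $\bs R\bs U=\bs c$ rationalizes the data. By \eqref{eq:kernel},
this is the definition in HKS. They also take $\bs R$ to have full row rank,
which we do not need.

\subsection{Identification of $\beta$ by linear restrictions on payoffs}
\label{sec:full}

Divide the restrictions into $J$ equations $\bs R_1\bs U=\bs c_1$ and $r-J$
equations $\bs R_2\bs U=\bs c_2$, and put
\begin{equation}\label{eq:defs}
\bs R(\beta)\coloneqq\begin{bmatrix}\bs P(\beta)\\ \bs R\end{bmatrix},\qquad
\bs R_1(\beta)\coloneqq\begin{bmatrix}\bs P(\beta)\\ \bs R_1\end{bmatrix},\qquad
\bs c_1(\beta)\coloneqq\begin{bmatrix}-\bs P(\beta)\bs\Psi\\ \bs c_1\end{bmatrix}.
\end{equation}

\begin{assumption}\label{as:full}
$r\ge J$, and $\bs R_1(\beta)$ is nonsingular for every $\beta$ in a set
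$\cI\subseteq[0,1)$.
\end{assumption}

This is the setting of HKS. They assume that $\bs R(\beta)$ has full column
rank and then select $\bs R_1$ to make $\bs R_1(\beta)$ nonsingular, either on
$\cI=[0,1)$ or, if the selection must change, on each interval $\cI$ of a
partition of $[0,1)$. Such a selection exists at each $\beta$, because the rows
of $\bs P(\beta)$ are independent and can be extended to a basis by rows of
$\bs R$.

Let $\bs M(\beta)\coloneqq\bs R_1\bs Q(\beta)$, a $J\times J$ matrix. For any
matrix $\bs A$ with $JK$ columns and any conformable vector $\bs a$, define
\begin{equation}\label{eq:g}
\bs g_{\bs A,\bs a}(\beta)\coloneqq
\det(\bs M(\beta))\,(\bs a+\bs A\bs\Psi)
-\bs A\bs Q(\beta)\adj(\bs M(\beta))\,(\bs R_1\bs\Psi+\bs c_1).
\end{equation}
The identifying system in equation (13) of HKS is
$\bs g_{\bs R_2,\bs c_2}(\beta)=\bs 0$. The next proposition is their main
theorem.

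\begin{proposition}[HKS, Proposition 1]\label{prop:main}
Let Assumptions \ref{as:linear} and \ref{as:full} hold.
\begin{enumerate}
\item[(a)] At each $\beta\in\cI$, exactly one payoff vector rationalizes the
data and satisfies $\bs R_1\bs U=\bs c_1$, namely
$\bs U(\beta)\coloneqq\bs R_1(\beta)^{-1}\bs c_1(\beta)$. Hence payoffs are
identified when $\beta$ is known, and $\bs U(\beta)$ is the payoff that
corresponds to $\beta\in\cB\cap\cI$.
\item[(b)] If $r>J$, the $r-J$ entries of $\bs g_{\bs R_2,\bs c_2}$ are
polynomials of degree at most $J$, and
\[
\cB\cap\cI=\{\beta\in\cI:\bs g_{\bs R_2,\bs c_2}(\beta)=\bs 0\}.
\]
\end{enumerate}
\end{proposition}

\noindent\textit{Proof sketch.} If $\bs V$ is the value function of
$\bs U(\beta)$, then $\bs R_1\bs\Psi+\bs c_1=\bs M(\beta)\bs V$. The adjugate
in \eqref{eq:g} therefore meets $\bs M(\beta)$, and
\begin{equation}\label{eq:key}
\bs g_{\bs A,\bs a}(\beta)=\det(\bs M(\beta))\,\bigl(\bs a-\bs A\bs U(\beta)\bigr),
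\qquad \beta\in\cI .
\end{equation}
The determinant is nonzero on $\cI$. See Appendix \ref{pf:main}.
\medskip

The polynomials always share the inadmissible root $\beta=1$.

\begin{proposition}[HKS, Proposition 2]\label{prop:one}
For any $J\times JK$ matrix $\bs R_1$, both $\det(\bs M(1))$ and
$\bs Q(1)\adj(\bs M(1))$ are zero, so $\bs g_{\bs A,\bs a}(1)=\bs 0$. In
Proposition \ref{prop:main}(b), $\cB\cap\cI$ therefore has at most $J-1$
elements unless $\bs g_{\bs R_2,\bs c_2}$ is identically zero.
\end{proposition}

Since \eqref{eq:key} holds for every $(\bs A,\bs a)$, it covers inequalities
such as monotonicity and concavity as well.

\begin{proposition}[HKS, Proposition 3]\label{prop:ineq}
Let Assumptions \ref{as:linear} and \ref{as:full} hold, and impose in addition
$\bs A\bs U\ge\bs a$. The entries of $\bs g_{\bs A,\bs a}$ have degree at most
$J$, and a point $\beta\in\cB\cap\cI$ remains in the identified set if and only
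if $\det(\bs M(\beta))\,\bs g_{\bs A,\bs a}(\beta)\le\bs 0$. When $r=J$, we
have $\cB\cap\cI=\cI$.
\end{proposition}

\subsection{Identification of $\beta$ when $\bs U$ is not identified}
\label{sec:partial}

When $\bs R(\beta)$ lacks full column rank, HKS complete the system with a
normalization $\bs S\bs U=\bs z$. Now let $\bs R_1$ contain $s\le J$ rows of
$\bs R$, let $\bs R_2$ contain the other $r-s$, and keep the notation
\eqref{eq:defs}.

\begin{assumption}\label{as:partial}
For every $\beta$ in a set $\cI\subseteq[0,1)$, we have
$\rk(\bs R(\beta))=J(K-1)+s$, and placing a fixed $(J-s)\times JK$ matrix
$\bs S$ below $\bs R_1(\beta)$ gives a nonsingular matrix.
\end{assumption}

HKS's Assumption 4, with their selection of rows and columns, is a special
case. Their $\bs S$ picks out $J-s$ entries of $\bs u_K$, chosen so that
deleting the corresponding columns of $\bs R_1(\beta)$ leaves a nonsingular
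matrix. Let $\widetilde{\bs g}(\beta;\bs z)$ be
$\bs g_{\bs R_2,\bs c_2}(\beta)$ computed with
\[
\widetilde{\bs R}_1\coloneqq\begin{bmatrix}\bs R_1\\ \bs S\end{bmatrix},\qquad
\widetilde{\bs c}_1\coloneqq\begin{bmatrix}\bs c_1\\ \bs z\end{bmatrix},\qquad
\widetilde{\bs M}(\beta)\coloneqq\widetilde{\bs R}_1\bs Q(\beta)
\]
in place of $\bs R_1$, $\bs c_1$, and $\bs M(\beta)$. This is the left side of
their equation (23).

\begin{proposition}[HKS, Propositions 4 and 5]\label{prop:partial}
Let Assumptions \ref{as:linear} and \ref{as:partial} hold with $r>s$. For every
$\bs z$,
\[
\cB\cap\cI=\{\beta\in\cI:\widetilde{\bs g}(\beta;\bs z)=\bs 0\}.
\]
The $r-s$ entries of $\widetilde{\bs g}(\cdot\,;\bs z)$ are polynomials of
degree at most $J$ that vanish at $\beta=1$, so $\cB\cap\cI$ has at most $J-1$
elements unless they are all identically zero. Their values on $\cI$ do not
depend on $\bs z$. If $\cI$ is infinite, neither do the polynomials.
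\end{proposition}

\noindent\textit{Proof sketch.} By \eqref{eq:key}, $\widetilde{\bs g}$ is
$\det(\widetilde{\bs M}(\beta))$ times $\bs c_2-\bs R_2\bs U$, evaluated at one
solution of $\bs R_1(\beta)\bs U=\bs c_1(\beta)$. The rank condition makes
$\bs R_2\bs U$ the same at all solutions. See Appendix \ref{pf:partial}.

\section{Size of the Identified Set}\label{sec:size}

Counting roots bounds the identified set on each set $\cI$ on which the rank
and the selected rows stay fixed. The following result bounds it on all of
$[0,1)$, and it involves neither a rank nor a selection.

\begin{proposition}\label{prop:size}
Under Assumption \ref{as:linear} alone, either $\cB$ or $[0,1)\setminus\cB$ has
at most $J-1$ elements.
\end{proposition}

\noindent\textit{Proof sketch.} Suppose that $(\bs U_j,\bs V_j)$ solves the
model at $\beta_j$ for $J$ distinct discount factors. Some nontrivial
combination $\sum_jt_j\bs V_j$ is constant across states. The average of the
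$\bs U_j$ with weights proportional to $t_j/(\beta_j-\beta)$ then rationalizes
the data at $\beta$, provided the weights do not sum to zero. That happens at
most $J-1$ times. See Appendix \ref{pf:size}.
\medskip

In particular, suppose the polynomials of Proposition \ref{prop:main} or
\ref{prop:partial} are not all identically zero for one nondegenerate interval
$\cI$. Then infinitely many points lie outside $\cB$, so $\cB$ has at most
$J-1$ elements in total, however the rank and the selection change elsewhere.

The bound cannot be lowered. Example 1 of \citet{ad20} has two identified
discount factors with $J=3$, and the following example works for all $J\ge2$.

\begin{example}[Any $J-1$ points can form the identified set]
Let $K=2$ with logit shocks, so that $\psi_k(x)$ equals $-\log p_k(x)$ plus a
constant, where $p_k(x)$ is the probability of action $k$. Action 1 leads to
$x^1$. Action 2 leads from $x^j$ to $x^{j+1}$ for $j<J$ and stays at $x^J$.
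Impose $\bs u_2=\bs 0$ and $u_1(x^J)=0$. The equations in \eqref{eq:model} for
action 2 determine $\bs V$ and give
\[
(1-\beta)V(x^J)=\psi_2(x^J),\qquad
V(x^1)-V(x^J)=\sum_{j=1}^{J-1}\beta^{j-1}\bigl(\psi_2(x^j)-\psi_2(x^J)\bigr).
\]
The only remaining constraint is $\psi_1(x^J)=V(x^J)-\beta V(x^1)$, that is,
\[
\log\frac{p_1(x^J)}{p_2(x^J)}
+\sum_{j=1}^{J-1}\beta^j\log\frac{p_2(x^j)}{p_2(x^J)}=0 .
\]
Suitable choice probabilities make the left side a small positive multiple of
any given polynomial of degree $J-1$.
\end{example}

\section{Dynamic Games}\label{sec:games}

Consider the game of \citet{am07} with $m_x$ states and data generated by one
Markov perfect equilibrium. Given the choice probabilities of its rivals, firm
$i$ faces a single-agent problem with known stochastic transition matrices. Its
payoff vector in that problem is $\bs U=\overline{\bs P}\bs\Pi_i$, where
$\bs\Pi_i$ lists its payoffs at all states and action profiles and the known
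matrix $\overline{\bs P}$ averages over the actions of the rivals. As in HKS,
the identified set of its discount factor $\beta_i$ consists of the values at
which \eqref{eq:model} holds for some admissible $\bs\Pi_i$ and some $\bs V$.

\begin{corollary}\label{cor:games}
Let $\bs\Pi_i$ be restricted by a consistent system of known linear equations.
There is a known system $\bs D\bs U=\bs d$, free of $\beta_i$, such that the
identified set of $\beta_i$ is the set $\cB$ of Section \ref{sec:single} with
$(J,\bs R,\bs c)=(m_x,\bs D,\bs d)$. Propositions \ref{prop:main} and
\ref{prop:partial} characterize it under their rank conditions. In every case,
either this set or its complement in $[0,1)$ has at most $m_x-1$ elements.
\end{corollary}

The polynomial characterization is Corollary 1 of HKS. We do not revisit the
alternative formula in their Proposition 7, their degree reduction under finite
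dependence, or their restrictions on log payoffs.

\section{Conclusion}\label{sec:conclusion}

With the value function left in the model, the identification theorem of HKS
and its extensions to inequalities and unidentified payoffs all follow from
\eqref{eq:key}. The bound on the number of identified discount factors needs
less still: it rests on the linear dependence of $J+1$ vectors in
$\mathbb R^J$. That argument uses weights of both signs, so it does not extend
to inequality restrictions, under which the identified set can be an interval.

\appendix

\section{Proofs of the Propositions and the Corollary}

\subsection{Proof of Proposition \ref{prop:main}}\label{pf:main}

Fix $\beta\in\cI$ and write $\bs Q$ and $\bs M$ for $\bs Q(\beta)$ and
$\bs M(\beta)$. By \eqref{eq:kernel}, the nonsingular system
$\bs R_1(\beta)\bs U=\bs c_1(\beta)$ says that $\bs U$ rationalizes the data
and satisfies $\bs R_1\bs U=\bs c_1$. This proves (a).

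If $\bs M\bs h=\bs 0$, then $\bs Q\bs h$ is annihilated by $\bs R_1$ and, by
\eqref{eq:kernel}, by $\bs P(\beta)$. Hence $\bs Q\bs h=\bs 0$, and
$\bs h=\bs 0$ because $\bs I-\beta\bs Q_K$ is invertible. So
$\det(\bs M)\ne0$.

Write $\bs U(\beta)+\bs\Psi=\bs Q\bs V$. Applying $\bs R_1$ gives
$\bs R_1\bs\Psi+\bs c_1=\bs M\bs V$, so \eqref{eq:g} becomes
\[
\bs g_{\bs A,\bs a}(\beta)
=\det(\bs M)(\bs a+\bs A\bs\Psi-\bs A\bs Q\bs V)
=\det(\bs M)\bigl(\bs a-\bs A\bs U(\beta)\bigr),
\]
which is \eqref{eq:key}. Thus $\bs g_{\bs R_2,\bs c_2}(\beta)=\bs 0$ if and
only if $\bs R_2\bs U(\beta)=\bs c_2$, which by (a) means $\beta\in\cB$.
Finally, $\bs Q$ and $\bs M$ are affine in $\beta$, so $\det(\bs M)$, the
entries of $\bs Q\adj(\bs M)$, and those of $\bs g_{\bs A,\bs a}$ have degree
at most $J$. \qed

\subsection{Proof of Proposition \ref{prop:one}}

Every row of $\bs Q(1)$, and hence of $\bs M(1)=\bs R_1\bs Q(1)$, sums to zero.
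By cofactor expansion along row $j$, entry $(i,j)$ of $\bs Q(1)\adj(\bs M(1))$
is the determinant of $\bs M(1)$ with its $j$th row replaced by the $i$th row
of $\bs Q(1)$. That matrix and $\bs M(1)$ both annihilate $\bs 1_J$, so both
determinants are zero. A nonzero polynomial of degree at most $J$ that vanishes
at $1$ has at most $J-1$ other roots. \qed

\subsection{Proof of Proposition \ref{prop:ineq}}

By \eqref{eq:key}, $\det(\bs M(\beta))\,\bs g_{\bs A,\bs a}(\beta)$ is a
positive multiple of $\bs a-\bs A\bs U(\beta)$. The remaining claims were shown
in Appendix \ref{pf:main}. \qed

\subsection{Proof of Proposition \ref{prop:partial}}\label{pf:partial}

Fix $\beta\in\cI$. The pair $(\widetilde{\bs R}_1,\widetilde{\bs c}_1)$
satisfies Assumption \ref{as:full}. Appendix \ref{pf:main} therefore gives the
degree bound, $\det(\widetilde{\bs M}(\beta))\neq0$, and
\[
\widetilde{\bs g}(\beta;\bs z)
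=\det(\widetilde{\bs M}(\beta))\,(\bs c_2-\bs R_2\bs U_{\bs z}),
\]
where $\bs U_{\bs z}$ is the solution of $\bs R_1(\beta)\bs U=\bs c_1(\beta)$
with $\bs S\bs U=\bs z$. The rows of $\bs R_1(\beta)$ are independent and there
are $\rk(\bs R(\beta))$ of them, so $\bs R_2=\bs L\bs R_1(\beta)$ for some
matrix $\bs L$. Hence $\bs R_2\bs U$ takes the same value $\bs L\bs c_1(\beta)$
at every solution of $\bs R_1(\beta)\bs U=\bs c_1(\beta)$. It follows that
$\widetilde{\bs g}(\beta;\bs z)$ does not depend on $\bs z$, and that it is
zero exactly when some solution satisfies $\bs R_2\bs U=\bs c_2$, that is, when
$\beta\in\cB$. Polynomials that agree on an infinite set are equal, and
Proposition \ref{prop:one} supplies the root at $1$ and the count. \qed

\subsection{Proof of Proposition \ref{prop:size}}\label{pf:size}

Suppose $\cB$ contains distinct points $\beta_1,\ldots,\beta_J$. Choose
$(\bs U_j,\bs V_j)$ with $\bs U_j+\bs\Psi=\bs Q(\beta_j)\bs V_j$ and
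$\bs R\bs U_j=\bs c$. The $J+1$ vectors $\bs V_1,\ldots,\bs V_J,\bs 1_J$ are
linearly dependent and $\bs 1_J\ne\bs 0$, so
\[
\sum_{j=1}^Jt_j\bs V_j=t_0\bs 1_J
\quad\text{with $t_1,\ldots,t_J$ not all zero.}
\]
Take $\beta\in[0,1)$ different from every $\beta_j$, and set
$w_j\coloneqq t_j/(\beta_j-\beta)$ and $w\coloneqq\sum_jw_j$. For each action
$k$,
\[
(\bs I-\beta\bs Q_k)\bs V_j
=(\bs I-\beta_j\bs Q_k)\bs V_j+(\beta_j-\beta)\bs Q_k\bs V_j .
\]
Multiply by $w_j$, sum over $j$, use $\bs Q_k\bs 1_J=\bs 1_J$, and stack over
$k$ to obtain
\[
\bs Q(\beta)\sum_jw_j\bs V_j=\sum_jw_j(\bs U_j+\bs\Psi)+t_0\bs 1_{JK}.
\]
Also $\bs Q(\beta)\bs 1_J=(1-\beta)\bs 1_{JK}$. If $w\ne0$, then
\[
\bs U\coloneqq\frac1w\sum_jw_j\bs U_j,\qquad
\bs V\coloneqq\frac1w\Bigl(\sum_jw_j\bs V_j-\frac{t_0}{1-\beta}\bs 1_J\Bigr)
\]
satisfy \eqref{eq:model} and $\bs R\bs U=\bs c$, so $\beta\in\cB$. Every point
of $[0,1)\setminus\cB$ is therefore a root of
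\[
w\prod_{\ell=1}^J(\beta_\ell-\beta)
=\sum_{j=1}^Jt_j\prod_{\ell\ne j}(\beta_\ell-\beta).
\]
The right side is a polynomial in $\beta$ of degree at most $J-1$. It is not
the zero polynomial, since it is nonzero at any $\beta_j$ with $t_j\ne0$. \qed

\subsection{Proof of Corollary \ref{cor:games}}

The admissible vectors $\bs\Pi_i$ form a known affine set. Its image under the
linear map $\overline{\bs P}$ is again a known affine set, and hence the
solution set of some system $\bs D\bs U=\bs d$. Neither set involves $\beta_i$,
and $\bs\Pi_i$ enters \eqref{eq:model} only through
$\bs U=\overline{\bs P}\bs\Pi_i$. The identified set of $\beta_i$ is therefore
$\cB$ for the restrictions $\bs D\bs U=\bs d$, and Propositions
\ref{prop:main}, \ref{prop:partial}, and \ref{prop:size} apply. \qed

\end{document}
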